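\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bJ}{{\mathbf J}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bg}{{\mathbf g}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bz}{{\mathbf z}}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\LARGE Least distortion of ambiguous rotations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Orientations of an object with finite symmetry group $K$ are points of $SO(3)/K$.
They are often analysed by mapping them into an inner-product space, which replaces misorientation angles by Euclidean distances.
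For every finite subgroup $K$ of $SO(3)$ we find the least bi-Lipschitz distortion of such a map, with no restriction on its form or dimension.
The values range from $\pi/2$ for the trivial group to about $1.793$ for the icosahedral group.
Explicit optimal embeddings are given, and they are the only equivariant ones, up to similarity.
The tensor embeddings of Arnold, Jupp and Schaeben are optimal for the groups $C_1$, $D_2$, $T$ and $O$, and for no others.
\end{abstract}

\section{Introduction}

Orientations of crystals, of earthquake mechanisms and of symmetrical molecules are ambiguous rotations, i.e.\ elements of $SO(3)/K$ for a finite group $K$.
Arnold et al.\ (2017) based means, dispersions, tests and regression for such data on embeddings $\bt_K$ of $SO(3)/K$ into spaces of symmetric tensors.
These methods see two orientations only through the Euclidean distance between their images, whereas the physically meaningful distance is the misorientation angle.
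It is therefore natural to ask how closely any embedding can make the two distances agree.

The closest earlier work is that of Hielscher \& Lippert (2021).
They enlarged the family of tensor embeddings so as to obtain locally isometric ones for the crystallographic groups, tabulated global bounds for these, and optimized the global bounds over the parameters of their family.
They observed that local isometry need not give the best global bounds.
This leaves open what can be achieved by maps outside the family.
Locally isometric embeddings have since been used in the processing of orientation maps (Garg et al., 2026).
Bounds on distortion that are uniform over lens spaces, and over more general manifolds of bounded curvature, are due to Eriksson-Bique (2018).
Exact values are known for some other spaces, among them hypercubes (Enflo, 1969), distance-regular graphs (Vallentin, 2008; Kurihara, 2026), certain flat tori (Heimendahl et al., 2022) and certain quotients of vector spaces (Cahill et al., 2023; Blum-Smith et al., 2025).

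The aim of this paper is to find the exact value for $SO(3)/K$ for all finite $K$.
These spaces include the lens spaces $L(2r,1)$, an infinite family of prism manifolds, and the Poincar\'e homology sphere.
Our lower bounds use averaging and harmonic analysis, a method familiar from graphs and tori; see also Linial \& Magen (2000) and Khot \& Naor (2006).
Our embeddings are built from $K$-invariant harmonics, which are standard in texture analysis (Bunge, 1982).
For the polyhedral groups the resulting orbits are known as minimal isometric embeddings (DeTurck \& Ziller, 1992), and the cubic one is used in geometry processing (Palmer et al., 2020).
The contributions here are the optimal weights for the cyclic and dihedral groups, the sharp global inequalities, and the matching lower bounds.
The main result is stated in \S 2 and proved in \S\S 3--4. Uniqueness is treated in \S 5.

\section{Distortion of embeddings}

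\subsection{Misorientation angle and distortion}

Let $\theta(\bG)\in[0,\pi]$ be the angle of a rotation $\bG$, and let $[\bU]=\bU K$.
The misorientation angle is the metric
\[
\omega([\bU],[\bV])=\min_{\bR\in K}\theta(\bU^\T\bV\bR).
\]
The distortion of a map $f$ from $SO(3)/K$ into a Hilbert space is the least ratio $\alpha'/\alpha$ of positive constants such that
\begin{equation}
\alpha\,\omega([\bU],[\bV])\le\|f([\bU])-f([\bV])\|\le\alpha'\,\omega([\bU],[\bV])
\label{bilip}
\end{equation}
for all $\bU,\bV$, and is infinite if there are no such constants.
We write $c(K)$ for the infimum of the distortion over all maps into all Hilbert spaces, and call $f$ optimal if its distortion is $c(K)$.
The map $f$ is equivariant if $f([\bV\bU])=\bV f([\bU])$ for some orthogonal action of $SO(3)$ on the Hilbert space.

Up to conjugacy, $K$ is a cyclic group $C_r$ $(r\ge1)$, a dihedral group $D_r$ $(r\ge2)$, or the tetrahedral, octahedral or icosahedral group, $T$, $O$ or $Y$.
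Let $\bR_i(t)$ be the rotation through $t$ about the $i$th coordinate axis.
We take $C_r$ to be generated by $\bR_3(2\pi/r)$, and $D_r$ by $C_r$ and $\bR_1(\pi)$.

\subsection{Embeddings by harmonics}

Let $H_l$ be the space of real homogeneous harmonic polynomials of degree $l$ in $\bz=(z_1,z_2,z_3)^\T$.
It has dimension $2l+1$.
We give it the inner product of $L^2(S^2)$ and the action $(\bU h)(\bz)=h(\bU^\T\bz)$.
Each $h$ in $H_l$ is an orthogonal sum $h_0+\dots+h_l$, where the component $h_m$ of order $m$ has frequency $m$ in the longitude about the third axis.
Put $\Delta_h(\bG)=\|h-\bG h\|^2$, let $e_i(h)$ be the squared speed of $t\mapsto\bR_i(t)h$, and put $e_\perp=(e_1+e_2)/2$.
The standard identities for angular momentum are
\begin{equation}
\sum_{i=1}^3e_i(h)=l(l+1)\|h\|^2,\quad
e_3(h)=\sum_m m^2\|h_m\|^2,\quad
e_\perp(h)=\sum_m\frac{l(l+1)-m^2}{2}\|h_m\|^2 .
\label{energy}
\end{equation}

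Let $\zeta_1$, $\zeta_2$, $p_r$ and $p_r'$ be the harmonics of unit norm proportional to $z_3$, $2z_3^2-z_1^2-z_2^2$, $\mathrm{Re}(z_1+iz_2)^r$ and $\mathrm{Im}(z_1+iz_2)^r$, respectively.
The positive degrees in which there are non-zero invariant harmonics begin $3,4,6$ for $T$, $4,6$ for $O$, and $6,10$ for $Y$.
In the first of these degrees, and also in degree $4$ for $T$, the invariant is unique up to a scalar (Meyer, 1954).
For these three groups let $h_K$ be a unit invariant of least positive degree.
Thus $h_T\propto z_1z_2z_3$ and $h_O\propto\sum z_i^4-(3/5)\|\bz\|^4$.

For $r\ge2$ define
\[
\theta_r=\frac{\pi}{2}+\arcsin\Big(\sin^2\frac{\pi}{2r}\Big),\qquad
\varepsilon_r=\frac{r-4-2^{3-r}}{2r^2},\qquad
L_r=\begin{cases}1,&r\le4,\\ 4\theta_r^2/\pi^2+\varepsilon_r,&r\ge5,\end{cases}
\]
and $a_r=L_r-1/(2r)$.
Then $\varepsilon_2=-1/2$, $\varepsilon_3=-1/9$, $\varepsilon_4=-1/64$, while $\varepsilon_r>0$ and $L_r>1$ for $r\ge5$.
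Table 1 gives for each $K$ a list $\bs_K([\bI])$ of $K$-invariant harmonics.
We define $\bs_K([\bU])$ by applying $\bU$ to each member of the list.
The map $\bs_K$ is equivariant, has constant norm, and has mean zero under the uniform distribution, as the methods of Arnold et al.\ (2017) require.

\begin{table}[ht]
\centering
\caption{The embeddings $\bs_K$, their dimensions, $\nu$, and constants $L$, $\theta_*$, $F_*$.}
\medskip
{\small\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llllll}
\hline
$K$ & $\bs_K([\bI])$ & $\nu$ & $L$ & $\theta_*$ & $F_*$\\
\hline
$C_r$ & $(\sqrt{2r^2-1}\,\zeta_1,\ p_r,\ p_r')/(\sqrt2\,r)$ & $4r+5$ & $1+\frac{r-1}{2r^2}$ & $\pi$ & $4$\\
$D_r$ & $(\sqrt{a_r/3}\,\zeta_2,\ p_r/r)$ & $2r+6$ & $L_r$ & $\theta_r$ & $L_r-\varepsilon_r$\\
$T$ & $h_T/2$ & $7$ & $1$ & $\arccos\frac13$ & $5/9$\\
$O$ & $\sqrt{3/20}\,h_O$ & $9$ & $1$ & $\arccos\frac{2\sqrt2-1}{4}$ & $7/16$\\
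$Y$ & $h_Y/\sqrt{14}$ & $13$ & $1$ & $\arccos\frac{3\sqrt5-1}{8}$ & $3/16$\\
\hline
\end{tabular}}
\end{table}

\subsection{The least distortion}

\begin{proposition}
Let $K$ be a finite subgroup of $SO(3)$, and put $\kappa=F_*/\theta_*^2$, with the constants of Table 1.
\begin{enumerate}
\item[(i)] For all $\bU,\bV$ in $SO(3)$,
\[
\kappa\,\omega([\bU],[\bV])^2\le\|\bs_K([\bU])-\bs_K([\bV])\|^2\le L\,\omega([\bU],[\bV])^2 .
\]
\item[(ii)] Every map from $SO(3)/K$ into a Hilbert space has distortion at least $(L/\kappa)^{1/2}$.
\end{enumerate}
Hence $\bs_K$ is optimal, and
\begin{gather*}
c(C_r)=\frac{\pi}{2}\Big(1+\frac{r-1}{2r^2}\Big)^{1/2},\qquad
c(D_r)=\begin{cases}\theta_r(1-\varepsilon_r)^{-1/2},&r=2,3,4,\\ (\theta_r^2+\pi^2\varepsilon_r/4)^{1/2},&r\ge5,\end{cases}\\
c(T)=\frac{3}{\sqrt5}\arccos\frac13,\quad
c(O)=\frac{4}{\sqrt7}\arccos\frac{2\sqrt2-1}{4},\quad
c(Y)=\frac{4}{\sqrt3}\arccos\frac{3\sqrt5-1}{8}.
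\end{gather*}
\end{proposition}

Some values are given in Table 2.
Since $c(C_r)\le c(C_2)$, and $c(D_r)^2\le\theta_5^2+\pi^2/128<2.9$ for $r\ge5$, we have $\pi/2=c(C_1)\le c(K)\le c(Y)$ for every $K$.

\begin{table}[ht]
\centering
\caption{Least distortion for the crystallographic and icosahedral groups.}
\medskip
{\small
\begin{tabular}{ccccccccccccc}
\hline
$C_1$&$C_2$&$C_3$&$C_4$&$C_6$&$D_2$&$D_3$&$D_4$&$D_6$&$T$&$O$&$Y$\\
\hline
1.571&1.666&1.656&1.643&1.624&1.710&1.730&1.705&1.657&1.652&1.657&1.793\\
\hline
\end{tabular}}
\end{table}

We shall use the fact that $\kappa\le4/\pi^2$ in all cases.
Equality holds for $C_r$, and for $D_r$ with $r\ge5$.
For the other groups $\kappa<0.367$, with $\kappa<0.365$ for $O$ and $\kappa<0.312$ for $Y$.

\section{Upper bounds on distortion}

\subsection{Coordinates}

This section proves Proposition 1(i).
Put $F_K(\bG)=\|\bs_K([\bG])-\bs_K([\bI])\|^2$, abbreviated to $F$, and call the set of $\bG$ with $\theta(\bG)=\omega([\bI],[\bG])$ the cell.
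By equivariance, it is enough to show that $\kappa\theta^2\le F\le L\theta^2$ on the cell.

Write the unit quaternion $(q_0,q_1,q_2,q_3)$ of $\bG$ as
\[
q_0+iq_3=x^{1/2}e^{i\psi/2},\qquad q_1+iq_2=y^{1/2}e^{i\chi/2},\qquad x+y=1 .
\]
Then $\cos^2(\theta/2)=x\cos^2(\psi/2)$.
The function $4\arcsin^2\sqrt S$ has a power series in $S$ with non-negative coefficients, convergent on $[0,1]$.
Taking $S=\sin^2(\theta/2)=\sin^2(\psi/2)+y\cos^2(\psi/2)$ shows that $\theta^2$ is convex in $\cos\theta$, and that for fixed $\psi$ it is a power series in $y$ with non-negative coefficients.
This gives the following \emph{endpoint rule}: for fixed $\psi$, a concave function of $y$ that is at least $\kappa\theta^2$ at both ends of an interval is at least $\kappa\theta^2$ throughout it.

The $(3,3)$ entry of $\bG$ is $x-y$, so $\Delta_{\zeta_1}=4y$ and $\Delta_{\zeta_2}=12xy$.
The matrix coefficients of highest order (Varshalovich et al., 1988, Ch.\ 4) give
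\begin{equation}
\Delta_h(\bG)=2\{1-x^r\cos r\psi-y^r\cos(r\chi-2t)\},\qquad h=p_r\cos t+p_r'\sin t .
\label{sect}
\end{equation}
Therefore
\begin{align}
F_{C_r}&=4y+2r^{-2}x\,(1-x^{r-1}\cos r\psi),\label{FC}\\
F_{D_r}&=4a_rxy+2r^{-2}(1-x^r\cos r\psi-y^r\cos r\chi).\label{FD}
\end{align}
To second order at $\bI$, both functions equal $4Ly+\psi^2$, while $\theta^2$ equals $4y+\psi^2$.
As $L\ge1$, rotation at unit rate about any axis moves $\bs_K$ at a constant speed of at most $L^{1/2}$.
For $T$, $O$ and $Y$ the squared speed is a $K$-invariant quadratic form in the axis, so it is the same for all axes, and it equals $1$ by (\ref{energy}).
A chord is no longer than its arc, so $F\le L\theta^2$ in every case.
It remains to prove that $F\ge\kappa\theta^2$ on the cell.

\subsection{Cyclic groups}

For $r=1$, (\ref{FC}) gives $F=4\sin^2(\theta/2)\ge4\theta^2/\pi^2$.
Let $r\ge2$. In the cell we can take $|\psi|\le\pi/r$.
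Using $1-x^{r-1}\le(r-1)y$, $1-\cos r\psi\ge2r^2\psi^2/\pi^2$ and $2(r-1)/r^2\le1/2$ in (\ref{FC}), we obtain
\[
F\ge(4/\pi^2)(x\psi^2+y\pi^2)-xy/2 .
\]
The power series of $\theta^2$ in $y$ has constant term $\psi^2$ and linear coefficient $b_1=2\psi\cot(\psi/2)\le4$, and its coefficients sum to $\pi^2$.
Hence
\[
\theta^2\le\psi^2+b_1y+(\pi^2-\psi^2-b_1)y^2=x\psi^2+y\pi^2-(\pi^2-\psi^2-b_1)xy .
\]
Since $(4/\pi^2)(\pi^2-\psi^2-b_1)\ge3-16/\pi^2>1/2$, it follows that $F\ge4\theta^2/\pi^2$.

\subsection{Dihedral groups}

The quaternions of $D_r$ are those with $y=0$ and $\psi\in(2\pi/r)\mathbb Z$, or with $x=0$ and $\chi\in(2\pi/r)\mathbb Z$.
Thus both $F$ and $\omega([\bI],[\bG])$ have period $2\pi/r$ in $\psi$ and in $\chi$.
For $|\psi|,|\chi|\le\pi/r$,
\begin{equation}
\cos^2(\omega/2)=\max(xu,yu'),\qquad u=\cos^2(\psi/2),\quad u'=\cos^2(\chi/2).
\label{omegaD}
\end{equation}
So we may assume that $|\psi|,|\chi|\le\pi/r$ and $xu\ge yu'$.
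The rotation $\bG_*$ with $x=y=1/2$ and $\psi=\chi=\pi/r$ has $\omega=\theta_r$ and $F=a_r+2r^{-2}(1+2^{1-r})=F_*$.

For $r=2$, (\ref{FD}) becomes $F=2(1-\sum q_i^4)$.
In the cell $q_0^2$ is the largest of the $q_i^2$, so $\sum q_i^4\le q_0^2$ and $\theta\le2\pi/3$.
Hence $F\ge2\sin^2(\theta/2)\ge(3/2)\,\theta^2/(2\pi/3)^2=\kappa\theta^2$.

Now let $r\ge3$, and put $\sigma=\sin^2(\pi/2r)$ and $\gamma=1-\sigma$.
Then $\sigma\le1/4$, $r^2\sigma\ge9/4$ and $u,u'\in[\gamma,1]$.

Suppose first that $\theta\ge\pi/2$.
Put $C=xu$ and $\delta=2C-\gamma=\cos\theta+\sigma\le\sigma$.
The numbers $C-\gamma x$ and $C-\gamma y$ are non-negative and have sum $\delta$.
Hence $\delta\ge0$ and $|x-y|\le\delta/\gamma\le1/3$, so that
\[
4xy\ge1-\delta^2/\gamma^2\ge1-4\delta/9,\qquad x^{r-1}+y^{r-1}\le x^2+y^2\le5/9 .
\]
The Chebyshev polynomial of degree $r$ is convex to the right of its last critical point, $\cos(\pi/r)$.
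So $\cos r\psi\le-1+2(u-\gamma)/\sigma$, and similarly for $\cos r\chi$.
Thus
\begin{align*}
x^r\cos r\psi+y^r\cos r\chi
&\le-(x^r+y^r)+(2/\sigma)\{x^{r-1}(C-\gamma x)+y^{r-1}(C-\gamma y)\}\\
&\le-2^{1-r}+(\delta/\sigma)(x^{r-1}+y^{r-1}),
\end{align*}
because the pairs $(x^{r-1},y^{r-1})$ and $(C-\gamma x,C-\gamma y)$ are oppositely ordered.
Since $F_*\ge\max(a_r,1)$, substitution in (\ref{FD}) gives
\[
F\ge F_*-(4a_r/9+40/81)\,\delta\ge F_*(1-\delta).
\]
It now suffices to show that $\theta^2\le\theta_r^2(1-\delta)$ for $0\le\delta\le\sigma$.
As $\theta^2$ is convex in $\delta$, only the two ends need checking.
At $\delta=0$ there is equality.
At $\delta=\sigma$ we have $\theta=\pi/2$, and we use $\theta_r\ge\pi/2+\sigma$ and $(1+2\sigma/\pi)^2(1-\sigma)\ge1$.
The last inequality holds at $\sigma=0$ and $\sigma=1/4$, and so between them by log-concavity.

Suppose next that $\theta\le\pi/2$.
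Fix $\psi$ and $\chi$, and let $y$ run from $0$ to the value at which $xu=1/2$.
By (\ref{FD}), $\partial^2F/\partial y^2\le-8a_r+2<0$.
At $y=0$ we have $F=4r^{-2}\sin^2(r\psi/2)\ge4\psi^2/\pi^2\ge\kappa\theta^2$.
At the other end $\theta=\pi/2$ and $yu'\le1/2=xu$, so the previous case applies.
The endpoint rule gives $F\ge\kappa\theta^2$.

\subsection{Polyhedral groups: the faces of the cell}

Let $K$ be $T$, $O$ or $Y$, and let $l=3$, $4$ or $6$ be the degree of $h=h_K$.
In terms of the Rodrigues vector $\bg=(q_1,q_2,q_3)/q_0$, of length $\tan(\theta/2)$, the cell is a polyhedron (Morawiec, 2004).
For $T$ it is the octahedron $\sum|g_i|\le1$.
For $O$ it is the intersection of this octahedron with the cube $\max|g_i|\le\sqrt2-1$.
For $Y$ it is a regular dodecahedron of inradius $\tan(\pi/10)$.
The vertices have $\theta=\pi/2$ for $T$, and $\theta=\theta_*$ for $O$ and $Y$.

On any ray from the origin, $F/\theta^2$ is a non-negative combination of the functions $\sin^2(m\theta/2)/\theta^2$ with $1\le m\le l$.
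These decrease for $\theta\le2\pi/l$, a range that covers the cell.
So it suffices to prove $F\ge\kappa\theta^2$ on the faces.

Each face is a regular $k$-gon centred on an $n$-fold axis of $K$.
Take this axis as the third axis.
The face then lies in the plane $\psi=\pi/n$, in which $\varrho=(y/x)^{1/2}$ and $\varphi=\chi/2+\mathrm{const}$ are polar coordinates, up to scale.
Since $l<2n$, $h$ has components of orders $0$ and $n$ only.
The latter has squared norm $w=l(l+1)/(3n^2)$, because $e_3(h)=l(l+1)/3$.
Put $v=xy$.
Table 3 lists the four types of face, with the values $y_1$ and $v_1$ of $y$ and $v$ at the vertices.

\begin{table}[ht]
\centering
\caption{Faces of the cells.}
\medskip
{\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllllll}
\hline
$K$&$n$&$k$&$w$&$y_1$&$v_1$&An element of $K$ in the plane of the face\\
\hline
$T$&3&3&$4/9$&$1/3$&$2/9$&$\bg=(1,1,-1)$; $y=2/3$\\
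$O$&3&3&$20/27$&$(3-2\sqrt2)/6$&$1/36$&$\bg=(1,0,0)$; $y=1/3$\\
$O$&4&8&$5/12$&$(2-\sqrt2)/4$&$1/8$&angle $\pi$, another 4-fold axis; $y=1$\\
$Y$&5&5&$14/25$&$(5-2\sqrt5)/10$&$1/20$&angle $2\pi/5$, adjacent 5-fold axis; $y<1/2$\\
\hline
\end{tabular}

\smallskip
The vectors $\bg$ refer to the original axes and the face $g_1+g_2+g_3=1$.}
\end{table}

Write $\bG=\bR_3(t_1)\bR_2(\beta)\bR_3(t_2)$, so that $y=\sin^2(\beta/2)$, $t_1+t_2=\psi$ and $t_1-t_2=\chi-\pi$.
For a suitable choice of the first axis, expansion in Wigner functions $d_{mm'}=d^{\,l}_{mm'}(\beta)$ gives
\begin{align*}
\langle h,\bG h\rangle={}&(1-w)d_{00}+w\{d_{nn}\cos n(t_1+t_2)+(-1)^nd_{n,-n}\cos n(t_1-t_2)\}\\
&\pm\{2w(1-w)\}^{1/2}d_{n0}\{\cos nt_1+(-1)^n\cos nt_2\}.
\end{align*}
Here $d_{00}$ is the Legendre polynomial $P_l(x-y)$.
As $l-n$ is $0$ or $1$, the other functions are (Varshalovich et al., 1988, Ch.\ 4)
\[
d_{nn}=x^n(1-2ly)^{l-n},\quad d_{n,-n}=y^n(2lx-1)^{l-n},\quad
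d_{n0}=\pm\frac{\sqrt{(l+n)!}}{n!}\,v^{n/2}(x-y)^{l-n}.
\]
Substitute $nt_2=\pi-nt_1$ and use $F=6(1-\langle h,\bG h\rangle)/\{l(l+1)\}$.
With $\xi=\cos k\varphi$, for a suitable origin of $\varphi$, the four rows of Table 3 give
\begin{align}
9F&=4+24y-69y^2+46y^3-20\sqrt2\,v^{3/2}\xi+4y^3(1-\xi^2),\label{f1}\\
9F&=4-8v-17v^2-28\sqrt2\,(1-2y)v^{3/2}\xi+4y^3(7-8y)(1-\xi^2),\label{f2}\\
F&=1/4+3v-12v^2-y^4(1+\xi)/8,\label{f3}\\
25F&=4+32v-488v^2+1404v^3-264(1-2y)v^{5/2}\xi+4y^5(11-12y)(1-\xi^2).\label{f4}
\end{align}
These formulae hold on the whole plane of the face, including its points at infinity, $y=1$.

The origin of $\varphi$ can be located as follows.
The element of $K$ in the last column of Table 3 lies on the ray from the centre of the face through the midpoint of an edge.
The non-negative function $F$ vanishes there.
At that value of $y$, the right side of the corresponding formula has its unique minimum over $-1\le\xi\le1$ at $\xi=1$.
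Hence $\xi=1$ at the midpoints of edges and $\xi=-1$ at the vertices.

For $O$ and $Y$, let $\bG_*$ be a vertex.
Then (\ref{f2}) and (\ref{f3}) both give $F(\bG_*)=7/16$, and (\ref{f4}) gives $F(\bG_*)=3/16$.
For $T$, let $\bG_*$ be the edge midpoint $\bg=(1/2,1/2,0)$.
It has $y=1/9$, and (\ref{f1}) gives $F(\bG_*)=5/9$.
In each case $\theta(\bG_*)=\theta_*$ and $F(\bG_*)=F_*$.

\subsection{Polyhedral groups: estimates on the faces}

The terms containing $1-\xi^2$ are non-negative on the faces, and we discard them.
At the centre of a face, $y=0$ and $\theta=\pi/n$.

In an equilateral triangle of inradius $b$, the product of the distances to the three sides is $b^3-3b\varrho^2/4-\varrho^3\xi/4$.
This is non-negative, so
\begin{equation}
v^{3/2}\xi\le b\,x^2(4b^2x-3y),
\label{tri}
\end{equation}
with equality on the sides.

\medskip\noindent
\emph{The face for $T$.}
For $0\le y\le1/9$, replace $\xi$ by $1$ in (\ref{f1}).
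The resulting lower bound for $9F$ is concave in $y$, since the cubic is concave and $(v^{3/2})''=(3/4)v^{-1/2}(1-8v)>0$.
Its values at the ends are $4\ge9\kappa(\pi/3)^2$ and $5=9\kappa\theta_*^2$.
For $1/9\le y\le1/3$, (\ref{tri}) with $b=8^{-1/2}$ gives
\[
9F\ge-1+69y-144y^2+81y^3 .
\]
This too is concave, with values $5$ and $9\ge9\kappa(\pi/2)^2$ at the ends.
The endpoint rule applies on both intervals.

\medskip\noindent
\emph{The triangular face for $O$.}
Here $b=(3-2\sqrt2)/2$ and $y<0.03$.
By (\ref{f2}) and (\ref{tri}),
\[
9F\ge4-8v-17v^2+28\sqrt2\,b\,A(y)B(y),\qquad A=(1-2y)x^2,\quad B=3y-4b^2x,
\]
with equality at the vertices.
The second derivative of $-8v-17v^2$ in $y$ is $-18+204v<0$.
Also $A'<-3$, $0<A''\le10$, $B'>3$ and $B<0.1$, so $(AB)''<0$.
The bound is therefore concave.
At $y=0$ it equals $4-112\sqrt2\,b^3>3.89>9\kappa(\pi/3)^2$, and at $y=y_1$ it equals $9\kappa\theta_*^2$.
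The endpoint rule applies.

\medskip
For the remaining faces we use the inequality
\begin{equation}
1+\xi\le\frac{2\,(1-y/y_1)}{(1-y_1)\sin^2(\pi/k)} .
\label{poly}
\end{equation}
To prove it, take $0\le\varphi\le\pi/k$ and let $\varrho_1$ be the circumradius.
We have $\sin(k\varphi/2)\ge\tan\varphi/\tan(\pi/k)$, since the left side is concave, the right side is convex, and they agree at the ends.
Together with $\varrho\cos\varphi\le\varrho_1\cos(\pi/k)$, this gives
\[
\frac{1+\xi}{2}\le1-\frac{\tan^2\varphi}{\tan^2(\pi/k)}\le\frac{1-\varrho^2/\varrho_1^2}{\sin^2(\pi/k)} .
\]
Finally $1-\varrho^2/\varrho_1^2=(1-y/y_1)/x$ and $x\ge1-y_1$.

\medskip\noindent
\emph{The octagonal face for $O$.}
By (\ref{f3}) and (\ref{poly}), and since $2y_1^4<0.001$,
\[
F\ge1/4+3v-12v^2-0.001\,(1-y/y_1).
\]
The quadratic is increasing and concave in $v$ for $v\le1/8$, and $v$ is concave in $y$, so the bound is concave in $y$.
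Its values at the ends are $0.249>\kappa(\pi/4)^2$ and $7/16=\kappa\theta_*^2$.
The endpoint rule applies.

\medskip\noindent
\emph{The face for $Y$.}
Put $j(v)=v^{5/2}(1-4v)^{1/2}=(1-2y)v^{5/2}$ and
\[
\Phi(v)=4+32v-488v^2+1404v^3+264j(v).
\]
For $v\le1/20$ we have $j\le1/2000$ and $j''\le(15/4)v^{1/2}<1$.
Hence $\Phi''\le-976+422+264<0$.
Also $j'(1/20)=19/800$, so $\Phi'(1/20)=0$.
Thus $\Phi$ is increasing and concave in $v$, and so concave in $y$.
By (\ref{f4}) and (\ref{poly}),
\[
25F\ge\Phi(v)-0.132\,(1+\xi)\ge\Phi(v)-0.81\,(1-y/y_1).
\]
The values of this bound at the ends are $3.19>25\kappa(\pi/5)^2$ and $75/16=25\kappa\theta_*^2$.
The endpoint rule completes the proof of Proposition 1(i).

\section{Lower bounds on distortion}

\subsection{Averaging}

This section proves Proposition 1(ii).
Let $f$ satisfy (\ref{bilip}), scaled so that $\alpha'=1$, and put
\[
F_f(\bG)=\int_{SO(3)}\|f([\bU\bG])-f([\bU])\|^2\,d\bU ,
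\]
where $d\bU$ is the uniform distribution.
The image of $f$ is compact, so $f$ has countably many real coordinates in a suitable orthonormal system.
By the Peter--Weyl theorem, each coordinate has an $L^2$ expansion
\[
\sum_{l,j}(2l+1)^{1/2}\langle b_{lj},\bU h_{lj}\rangle ,
\]
where the $b_{lj}$ form an orthonormal basis of $H_l$ and the $h_{lj}$ in $H_l$ are uniquely determined.
Uniqueness forces the $h_{lj}$ to be $K$-invariant.
By Schur orthogonality, there is therefore a countable family of non-zero $K$-invariant harmonics $h$, each of a single positive degree, such that
\begin{equation}
\sum_h\Delta_h(\bG)=F_f(\bG)\ge\alpha^2\omega([\bI],[\bG])^2,\qquad
\sum_he_i(h)\le1\quad(i=1,2,3).
\label{avg}
\end{equation}
The last inequality follows from $F_f\{\bR_i(t)\}\le t^2$ and Fatou's lemma, on letting $t\to0$.
For each group we now give an inequality satisfied by every invariant harmonic, and sum it using (\ref{avg}).
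The cases of equality are recorded for use in \S 5.

\subsection{The groups $D_2$, $T$, $O$ and $Y$}

With $\bG_*$ as in \S\S 3.3--3.4, every non-zero invariant $h$ in $H_l$, $l\ge1$, satisfies
\begin{equation}
\Delta_h(\bG_*)\le(F_*/3)\,l(l+1)\|h\|^2,
\label{lowP}
\end{equation}
with equality exactly in the least degree, $l=2,3,4,6$ respectively.

For $T$, $O$ and $Y$, equality in the least degree restates $F_K(\bG_*)=F_*$.
For $D_2$ the invariants of degree $2$ are $\sum\lambda_iz_i^2$ with $\sum\lambda_i=0$.
The rotation $\bG_*$ permutes the $\lambda_i$ cyclically, so $\Delta_h(\bG_*)=3\|h\|^2$, and equality holds.

In higher degrees, the trivial bound $\Delta_h\le4\|h\|^2$ gives strict inequality whenever $l(l+1)>12/F_*$.
The values of $12/F_*$ are $8$, $108/5$, $192/7$ and $64$, so only the case $K=T$, $l=4$ remains.
There $h$ is a multiple of $h_O$.
The inner product in Table 3 of Arnold et al.\ (2017) gives, after scaling, $F_O(\bG)=(3-\sum G_{ij}^4)/4$.
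Each row of the tetrahedral $\bG_*$ has entries of moduli $1/3$, $2/3$, $2/3$.
Thus $F_O(\bG_*)=4/9<5/9$, which is (\ref{lowP}) with strict inequality.

Summing (\ref{lowP}), and using (\ref{energy}) and (\ref{avg}), gives $\alpha^2\theta_*^2\le F_*$, as required.

\subsection{Cyclic groups}

Here two kinds of displacement must be combined.
Put $\bJ=\bR_3(\pi/r)$, for which $\omega=\pi/r$.
Let $\bar\Delta_h$ be the mean of $\Delta_h$ over the half-turns $\bR_3(\chi)\bR_1(\pi)$, $0\le\chi<2\pi$, for all of which $\omega=\pi$.
Averaging $\bR_3(\chi)$ projects onto order $0$, so $\bar\Delta_h=2\|h\|^2-2(-1)^l\|h_0\|^2$.
We claim that every $C_r$-invariant $h$ in $H_l$, $l\ge1$, satisfies
\begin{equation}
\bar\Delta_h+\frac{r-1}{2}\,\Delta_h(\bJ)\le4e_\perp(h).
\label{lowC}
\end{equation}
Both sides are additive over orders, so let $h$ have unit norm and a single order $m$, which is a multiple of $r$.
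The right side is then $2\{l(l+1)-m^2\}\ge2l$.
If $m=0$, the left side is at most $4$, and equality holds exactly when $l=1$.
If $m/r$ is odd, the left side is $2r$, and equality holds exactly when $l=m=r$.
If $m/r$ is even and positive, the left side is $2$, and the inequality is strict.

Summing (\ref{lowC}) gives $\alpha^2\pi^2\{1+(r-1)/(2r^2)\}\le4$, as required.

\subsection{Dihedral groups with $r\ge3$}

Put $\varepsilon^+=\max(\varepsilon_r,0)$ and $\varepsilon^-=\max(-\varepsilon_r,0)$.
Conjugation by $\bJ$ adds $2\pi/r$ to $\chi$, so $\bG_*'=\bJ\bG_*\bJ^\T$, like $\bG_*$, has $\omega=\theta_r$.
By (\ref{omegaD}), $\bJ$ has $\omega=\pi/r$.
We claim that every $D_r$-invariant $h$ in $H_l$, $l\ge1$, satisfies
\begin{equation}
\frac{\Delta_h(\bG_*)+\Delta_h(\bG_*')}{2}+\frac{r^2\varepsilon^+}{4}\,\Delta_h(\bJ)\le e_\perp(h)+\varepsilon^-e_3(h).
\label{lowD}
\end{equation}
As $\bJ$ normalizes $D_r$, the harmonics $h^\pm=(h\pm\bJ h)/2$ are invariant.
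They contain the orders $m$ with $m/r$ even and odd, respectively.
By the parallelogram law, the first term of (\ref{lowD}) equals $\Delta_{h^+}(\bG_*)+\Delta_{h^-}(\bG_*)$.
The other terms split in the same way, so we may assume that $\|h\|=1$ and $\bJ h=\pm h$.

Let $\bJ h=h$.
There are no invariants of degree $1$.
If $l=2$ then $h=\pm\zeta_2$, and both sides equal $3$.
If $l\ge3$, the left side is at most $4$.
Per unit squared norm, order $0$ contributes at least $6$ to the right side, and an order $m\ge2r$ contributes at least $r+4r^2\varepsilon^-$.
This number is $7$ for $r=3$, $5$ for $r=4$, and $r$ for $r\ge5$.
So the inequality is strict.

Let $\bJ h=-h$, so that $l\ge r$ and $\Delta_h(\bJ)=4$.
If $l=r$ then $h=\pm p_r$.
The two sides are $2+2^{2-r}+r^2\varepsilon^+$ and $r/2+r^2\varepsilon^-$, which are equal by the definition of $\varepsilon_r$.
If $l>r$ then $l(l+1)-m^2\ge3r$, both for $m=r$ and for $m\ge3r$.
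So the right side is at least $3r/2$.
The left side is at most $4+r^2\varepsilon^+\le\max(4,\,2+r/2)<3r/2$.

Summing (\ref{lowD}) gives $\alpha^2(\theta_r^2+\pi^2\varepsilon^+/4)\le1+\varepsilon^-$.
This completes the proof of Proposition 1.

\section{Optimal embeddings}

\subsection{Uniqueness}

\begin{proposition}
Let $K$ be finite and let $f$ be an optimal map of $SO(3)/K$ into a Hilbert space, scaled to have Lipschitz constant $1$.
\begin{enumerate}
\item[(i)] $F_f=F_K/L$. If $f$ is equivariant, then $f$ is the composition of $L^{-1/2}\bs_K$ with an isometry, and the affine span of its image has the dimension $\nu$ of Table 1.
\item[(ii)] If $K=C_r$ with $r\ge2$, or $K=D_r$ with $r\ge5$, then $f$ is not a locally isometric $C^1$ embedding. For all other $K$, the optimal map $\bs_K$ is locally isometric.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.}
As $\alpha=1/c(K)$, equality holds in (\ref{lowP}), (\ref{lowC}) or (\ref{lowD}) for every $h$ in the family.
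It also holds in each instance of (\ref{avg}) that was used with positive weight.
We show that these equalities determine $F_f$.
Since $L^{-1/2}\bs_K$ is optimal, it then follows that $F_f=F_K/L$.

For $T$, $O$ and $Y$, every $h$ is a multiple of $h_K$, and $\sum_he_3(h)=1$.

For $D_2$, every $h$ has the form $\sum\lambda_iz_i^2$ with $\sum\lambda_i=0$, and $\sum_he_i(h)=1$ for each $i$.
The forms $e_i$ are proportional to the three squares $(\lambda_j-\lambda_k)^2$.
They therefore span all quadratic forms in $h$, and $\Delta_h(\bG)$ is such a form.

For $D_r$ with $r\ge3$, we have $F_f=\lambda\Delta_{\zeta_2}+\mu\Delta_{p_r}$, where $3\lambda+r\mu/2=1$.
If $r\le4$ then $r^2\mu=\sum_he_3(h)=1$.
If $r\ge5$ then $4\mu=F_f(\bJ)=\alpha^2\pi^2/r^2$.

For $C_r$ with $r\ge2$, (\ref{sect}) gives $F_f=\lambda y+\mu(1-x^r\cos r\psi)+\mu'y^r\cos(r\chi-t)$ for some constants.
Since $F_f=\alpha^2\pi^2$ whenever $y=1$, we have $\mu'=0$ and $\lambda+\mu=\alpha^2\pi^2$.
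Also $2\mu=F_f(\bJ)=\alpha^2\pi^2/r^2$.

For $C_1$, every $h$ has degree $1$, so $F_f(\bG)=\mathrm{trace}\{\bQ(\bI-\bG)\}$ for a symmetric matrix $\bQ$.
Any axis can serve as the third axis in \S 4.3, so $F_f=\alpha^2\pi^2$ at every half-turn.
This determines $\bQ$.

If $f$ is equivariant then $\|f([\bU])-f([\bV])\|^2=F_f(\bU^\T\bV)$, so $f$ and $L^{-1/2}\bs_K$ give the same distances.
The members of $\bs_K([\bI])$ of any one degree are linearly independent.
By Schur orthogonality the $\nu$ coordinates of $\bs_K$ are then linearly independent and have mean zero, which proves (i).

If $f$ is a locally isometric $C^1$ embedding, then $F_f\{\bR_3(t)\}/t^2\to1$ as $t\to0$.
By (i) and \S 3.1 this limit is $1/L$, so $L=1$.
Conversely, \S 3.1 shows that $\bs_K$ is locally isometric when $L=1$.
This proves (ii). \hfill$\square$

\medskip
Part (ii) shows that the conflict between local and global accuracy, which Hielscher \& Lippert (2021) observed within their family, persists among all embeddings for exactly the groups listed there.

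\subsection{The tensor embeddings}

\begin{proposition}
The embedding $\bt_K$ in Table 2 of Arnold et al.\ (2017) is optimal if and only if $K$ is $C_1$, $D_2$, $T$ or $O$.
For $r\ge3$, the distortion of $\bt_{C_r}$ is at least $2^{(r-1)/2}/r^2$.
\end{proposition}

\noindent\emph{Proof.}
Identify symmetric tensors with homogeneous polynomials, and split these into harmonics.
Then $\bt_T([\bI])$ and $\bt_O([\bI])$ are multiples of $h_T$ and $h_O$.
The squared distance from $\bt_K([\bI])$ to $\bt_K([\bG])$ is $8\sin^2(\theta/2)=2F_{C_1}$ for $C_1$, and $2(3-\sum G_{ii}^2)=8(1-\sum q_i^4)=4F_{D_2}$ for $D_2$.
So these four embeddings are optimal.

For $C_2$, and for $C_r$ and $D_r$ with even $r\ge4$, the part of order $0$ of the tensor of rank $r$ is, on the sphere, a non-zero multiple of $(1-z_3^2)^{r/2}$ plus a constant.
It therefore has a component of degree $r$ and order $0$, which makes (\ref{lowC}) or (\ref{lowD}) strict.
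For odd $r\ge3$, the tensor of rank $r$ is a multiple of $p_r$.
Thus $\bt_{D_r}$ has $\lambda=0$ and $\bt_{C_r}$ has $\mu'\ne0$, contrary to Proposition 2(i).
The embedding $\bt_Y$ has a component of degree $10$ proportional to $\sum_{i=1}^6P_{10}(\bu_i^\T\bz)$, where the $\pm\bu_i$ are the 5-fold axes.
Its value at $\bu_1$ is $1+5P_{10}(5^{-1/2})=0.7904$, so it is non-zero and (\ref{lowP}) is strict.

Finally, the part of $\bt_{C_r}$ of order $r$ has squared norm $2^{1-r}r^2$.
So $\bJ$, with $\omega=\pi/r$, moves $\bt_{C_r}([\bI])$ a distance $2^{(3-r)/2}r$.
The half-turn $\bR_1(\pi)$, with $\omega=\pi$, moves it a distance of at least $2$.
Comparison of the two ratios gives the stated bound. \hfill$\square$

\subsection{Sample dispersion and sample mean}

Given $[\bU_1],\dots,[\bU_N]$, the dispersion of Arnold et al.\ (2017, \S 3.3), computed with $\bs_K$, can be written as
$d=(2N^2)^{-1}\sum_{i,j}\|\bs_K([\bU_i])-\bs_K([\bU_j])\|^2$.
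Its intrinsic counterpart is $d_\omega=(2N^2)^{-1}\sum_{i,j}\omega([\bU_i],[\bU_j])^2$.
Proposition 1 gives $\kappa d_\omega\le d\le Ld_\omega$ for every sample.
Samples of size $2$ show that no embedding gives such bounds with a ratio smaller than $c(K)^2$.

A sample mean $[\bar\bU]$ minimizes $\sum_i\|\bs_K([\bU_i])-\bs_K([\bM])\|^2$ over $[\bM]$.
Hence
\[
\sum_i\omega([\bU_i],[\bar\bU])^2\le c(K)^2\min_{\bM}\sum_i\omega([\bU_i],[\bM])^2,
\]
where $c(K)^2<3.22$ for every finite $K$, however dispersed the data may be.

\section{Example}

The diopside crystals studied by Arnold et al.\ (2017) have $K=C_2$.
An orientation is a frame $(\bu_0,\pm\bu_1)$, and $\bt_{C_2}=(\bu_0,\ \bu_1\bu_1^\T-\bI/3)$.
Put $\bu_2=\bu_0\times\bu_1$.
Rotation at unit rate about $\bu_2$ moves $\bt_{C_2}$ at speed $\sqrt3$, while the half-turn about $\bu_1$ has $\omega=\pi$ and moves it a distance $2$.
The distortion of $\bt_{C_2}$ is therefore at least $\sqrt3\,\pi/2>2.72$.

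In terms of the same frame, the optimal embedding is
\[
\bs_{C_2}=\Big(\sqrt{7/8}\,\bu_0,\ \tfrac14(\bu_1\bu_1^\T-\bu_2\bu_2^\T),\ \tfrac14(\bu_1\bu_2^\T+\bu_2\bu_1^\T)\Big).
\]
Its distances lie between $(2/\pi)\,\omega$ and $\sqrt{9/8}\,\omega$.
Its distortion is $3\pi/(4\sqrt2)\approx1.666$, and no map of monoclinic orientations into a Hilbert space does better.

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Arnold, R., Jupp, P.E. \& Schaeben, H. (2017). Statistics of ambiguous rotations. arXiv:1701.01579.
\item Blum-Smith, B., Derksen, H., Mixon, D.G., Qaddura, Y. \& Vose, B. (2025). Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
\item Bunge, H.-J. (1982). \emph{Texture Analysis in Materials Science}. London: Butterworths.
\item Cahill, J., Iverson, J.W. \& Mixon, D.G. (2023). Towards a bilipschitz invariant theory. arXiv:2305.17241.
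\item DeTurck, D. \& Ziller, W. (1992). Minimal isometric immersions of spherical space forms in spheres. \emph{Comment.\ Math.\ Helv.} 67, 428--458.
\item Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark.\ Mat.} 8, 103--105.
\item Eriksson-Bique, S. (2018). Quantitative bi-Lipschitz embeddings of bounded curvature manifolds and orbifolds. \emph{Geom.\ Topol.} 22. arXiv:1507.08211.
\item Garg, U., Zamudio, W., Echlin, M.P., Daly, S.H., Pollock, T.M. \& Manjunath, B.S. (2026). Symmetry-aware super-resolution of crystal orientation maps via invariant latent-space learning. arXiv:2609.10898.
\item Heimendahl, A., L\"ucke, M., Vallentin, F. \& Zimmermann, M.C. (2022). A semidefinite program for least distortion embeddings of flat tori into Hilbert spaces. arXiv:2210.11952.
\item Hielscher, R. \& Lippert, L. (2021). Locally isometric embeddings of quotients of the rotation group modulo finite symmetries. \emph{J.\ Multivariate Anal.} 185. arXiv:2007.09664.
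\item Khot, S. \& Naor, A. (2006). Nonembeddability theorems via Fourier analysis. \emph{Math.\ Ann.} 334, 821--852.
\item Kurihara, H. (2026). Least-distortion Euclidean embeddings of distance-regular graphs. arXiv:2611.35514.
\item Linial, N. \& Magen, A. (2000). Least-distortion Euclidean embeddings of graphs: products of cycles and expanders. \emph{J.\ Combin.\ Theory} B 79, 157--171.
\item Meyer, B. (1954). On the symmetries of spherical harmonics. \emph{Canad.\ J.\ Math.} 6, 135--157.
\item Morawiec, A. (2004). \emph{Orientations and Rotations: Computations in Crystallographic Textures}. Berlin: Springer.
\item Palmer, D., Bommes, D. \& Solomon, J. (2020). Algebraic representations for volumetric frame fields. \emph{ACM Trans.\ Graph.} 39. arXiv:1908.05411.
\item Vallentin, F. (2008). Optimal distortion embeddings of distance regular graphs into Euclidean spaces. \emph{J.\ Combin.\ Theory} B 98, 95--104.
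\item Varshalovich, D.A., Moskalev, A.N. \& Khersonskii, V.K. (1988). \emph{Quantum Theory of Angular Momentum}. Singapore: World Scientific.
\end{list}}

\end{document}
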